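# The Number of Direct Couplings Needed by a Distributed Coherent Quantum Observer with Detuning Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how many direct couplings to a static quantum plant a closed linear observer network needs in order to bring $N$ outputs to approximate time averaged consensus in the presence of detuning errors. The errors are independent, have a common smooth density, and are bounded by a small number $\sigma$. Coupling strengths and the stored energy per output are bounded, and the outputs are unit quadratures. With unrestricted wiring, the least number of direct couplings is of order $1+(\sigma^4N)^{1/3}$. With finite range wiring in any fixed dimension $d\ge2$, it is of order $\sigma^2N$ for all sufficiently large $N$. The lower bounds allow active elements throughout the observer, and both orders are attained by passive cavity networks of bounded degree.

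## I. Introduction

This paper takes up the question of whether the distributed quantum observer of Petersen and Huntington [1], or any other closed linear observer, can be made large using imperfect cavities. Direct coupling observers, whose outputs converge to a plant variable in a time averaged sense, were introduced in [2]. The papers [3], [4] extended them to chains and networks, and [5] described an implementation of one direct coupling by a non-degenerate parametric amplifier. Direct couplings are the difficult part of such an experiment. The design in [1] therefore uses only one, followed by a chain of passive cavities. It gives consensus for a chain of any length, provided that each cavity detuning exactly equals a prescribed sum of coupling constants.

Here we add an independent error of size at most $\sigma$ to every detuning. We call an observer mode which is directly coupled to the plant a *port*, and we ask for the least number $m$ of ports with which $N$ outputs can reach a prescribed accuracy with a prescribed probability. The designer knows the distribution of the errors, which is assumed to have a smooth density, but not their values. Auxiliary modes and active elements are allowed. The coupling strengths and the stored energy per output are bounded, and each output is a unit quadrature. For small $\sigma$, we obtain two answers.

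1. With unrestricted wiring, $m$ is of order $1+(\sigma^4N)^{1/3}$. In particular, the largest number of outputs which one port can serve is of order $\sigma^{-4}$.
2. With finite range wiring in a fixed dimension $d\ge2$, and with a fixed bound of at least two modes per site, $m$ is of order $\sigma^2N$ once $N$ is sufficiently large. The constants do not depend on $d$, although the threshold for $N$ does. The lower bound also holds for chains.

The order $\sigma^2N$ is also what is needed to tolerate worst case errors. Thus, a large network can benefit greatly from the independence of its errors, but with finite range wiring the benefit is at most a constant factor.

Limits to the size of classical consensus networks have been studied in [6], for stochastic disturbances on lattices, and in [7], for loss of stability under given protocols. Those papers show the importance of dimension and of graph expansion. In contrast, the lower bounds given here concern parameter errors and apply to every admissible quadratic Hamiltonian.

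Our proofs borrow several tools from the theory of random operators, namely Boole's identity, spectral averaging and the Combes–Thomas bound; e.g., see [8], [9]. The idea that rare regions of a random medium can overturn perturbative conclusions goes back to Lifshitz; see also [10]. The conjectured decay of coherent waves by scattering is discussed in [11], and [12] is a recent treatment of transport in the three dimensional Anderson model. In [11], [12], the deterministic part of the operator is a Laplacian. In our problem it is chosen by the designer and need not be translation invariant, so Section VI develops an estimate which is uniform over all such choices.

## II. Quantum Linear Systems

We use the model of [1]. A closed system with $n$ modes has a vector of observables $x=(q_1,p_1,\ldots,q_n,p_n)^T$ satisfying $[x,x^T]=2i\Theta$, where
$$
\Theta=\operatorname{diag}(J,\ldots,J),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
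$$
A Hamiltonian $\frac12x^TRx$, with $R$ real and symmetric, gives the dynamics $\dot x=2\Theta Rx$. We write $R_{jl}$ for the $2\times2$ blocks of $R$, and $P_j$ for the projection onto the two coordinates of mode $j$. Unless indicated otherwise, norms are Euclidean norms or the induced matrix norms.

The system is *passive* if $R$ commutes with $\Theta$. In this case $e^{2\Theta Rt}$ is orthogonal. If $R$ is also non-singular, then
$$
\frac1T\int_0^Te^{2\Theta Rt}dt=\frac1{2T}(\Theta R)^{-1}\big(e^{2\Theta RT}-I\big)\to0\quad\text{as }T\to\infty. \tag{1}
$$

## III. Distributed Coherent Quantum Observers with Detuning Errors

As in [1], the plant is one oscillator with zero Hamiltonian, and the variable to be estimated is $z_p=\alpha^Tx_p$, where $\|\alpha\|=1$. An *observer* has $n\ge N$ modes, a Hamiltonian matrix $R$, a coupling Hamiltonian $-z_pb^Tx_o$, and outputs $z_{oj}=c_j^Tx_{oj}$ for $j=1,\ldots,N$. Writing $b_j\in\mathbb R^2$ for the blocks of $b$, we assume throughout that
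$$
\|R_{jl}\|\le1\ \ (j\ne l),\qquad \|b_j\|\le1,\qquad \|c_j\|=1. \tag{2}
$$
Mode $j$ is a *port* if $b_j\neq0$, and $m$ denotes the number of ports. We also define the unit vector
$$
\phi=N^{-1/2}(c_1^T,\ldots,c_N^T,0,\ldots,0)^T .
$$

The observer which is actually built has the Hamiltonian matrix
$$
H=R+\sum_{j=1}^n\delta_jP_j .
$$
The errors $\delta_j$ are independent, with density $\rho_\sigma(t)=\sigma^{-1}\rho(t/\sigma)$, where $0<\sigma\le1$. Here $\rho\in C^\infty(\mathbb R)$ is a fixed probability density which is positive on $(-1,1)$ and zero elsewhere. In particular, $\rho$ vanishes to infinite order at $\pm1$. Also, $(\rho')^2\le2\rho\sup|\rho''|$, so $\mathcal I=\int_{-1}^1(\rho')^2/\rho$ is finite.

Since $\alpha^TJ\alpha=0$, the variable $z_p$ is constant, and $\dot x_o=2\Theta(Hx_o-bz_p)$. The determinant of $H$ is a non-zero polynomial in $\delta$, so $H$ is almost surely non-singular. Hence,
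$$
x_o(t)=\bar xz_p+e^{2\Theta Ht}\big(x_o(0)-\bar xz_p\big),\qquad \bar x=H^{-1}b .
$$
We call $y_j=c_j^T\bar x_j$ the *gain* of output $j$. Now fix $\epsilon\in(0,\frac12]$, $p\in(0,1)$ and $M\ge4$.

**Definition 1.** An observer is *$\sigma$-robust* if, with probability at least $p$, all three of the following conditions hold:
$$
\lim_{T\to\infty}\frac1T\int_0^Tz_{oj}(t)dt=y_jz_p\quad\text{for }j=1,\ldots,N, \tag{3}
$$
$$
\frac1N\sum_{j=1}^N(y_j-1)^2\le\epsilon^2, \tag{4}
$$
$$
\|\bar x\|^2\le MN. \tag{5}
$$

The limit in (3) refers to the coefficients of the initial observables. By (1), it holds almost surely for any passive observer. Condition (5) bounds the number of photons per output in the equilibrium displacement. Note that (4) implies
$$
\phi^T\bar x\ge\sqrt N/2. \tag{6}
$$

**Definition 2.** An observer is *$(d,k)$-local* if its modes can be placed at sites of $\mathbb Z^d$, with at most $k$ modes at each site, so that $R_{jl}=0$ whenever the sites of $j$ and $l$ are at $\ell^\infty$ distance greater than one. The ports may be located anywhere.

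The chain of [1], with coupling constants $\mu_j\le1$, is a passive $(1,1)$-local observer with $m=1$.

We will use the following probabilistic notation. For a random vector $F$, let $\|F\|_{L^2}^2=\mathbb E\|F\|^2$. Let $\mathbb E_j$ denote integration over $\delta_j$, and put
$$
D_j=I-\mathbb E_j,\qquad \mathcal E(F)=\sum_j\|D_jF\|_{L^2}^2 .
$$
A superscript $j$ means that $\delta_j$ has been replaced by an independent copy $\delta_j'$. The $D_j$ are commuting orthogonal projections. Therefore, if $\mathbb E_Q$ denotes integration over the errors in a set of modes $Q$, we have the Efron–Stein inequality [13]
$$
\|F-\mathbb E_QF\|_{L^2}^2\le\sum_{j\in Q}\|D_jF\|_{L^2}^2=\frac12\sum_{j\in Q}\mathbb E\|F^j-F\|^2. \tag{7}
$$

## IV. A Lower Bound for Unrestricted Wiring

We first consider an arbitrary $\sigma$-robust observer. By (6), it has $m\geq1$. The mean error over the outputs is uncertain by about $\sigma/\sqrt N$, and the mean error over the ports is uncertain by about $\sigma/\sqrt m$. We will vary these two quantities together. Define
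$$
w_j=m^{-1/2}\mathbf 1_{\{j\text{ is a port}\}}+N^{-1/2}\mathbf 1_{\{j\le N\}},\qquad W=\sum_jw_jP_j ,
$$
so that $\|w\|\le2$. Let $\mathcal A$ be the set of $\delta\in\mathbb R^n$ for which $H$ is non-singular and the mean gain $y(\delta)=N^{-1/2}\phi^TH^{-1}b$ is at least $\frac12$.

For almost every $\delta$, the principal submatrix of $H$ on the modes with $w_j=0$ is non-singular. Let $S$ be its Schur complement, and restrict $W$, $b$ and $\phi$ to the remaining modes. Then
$$
y(\delta+tw)=\hat c^{\,T}\big(W^{-1/2}SW^{-1/2}+tI\big)^{-1}\hat b,
$$
where $\hat b=W^{-1/2}b$ and $\hat c=N^{-1/2}W^{-1/2}\phi$. It follows from (2) that $\|\hat b\|^2\le m^{3/2}$ and $\|\hat c\|^2\le N^{-1/2}$. Diagonalizing the symmetric matrix gives real numbers $r_l$, $\lambda_l$ such that
$$
y(\delta+tw)=\sum_l\frac{r_l}{t-\lambda_l},\qquad \sum_l|r_l|\le m^{3/4}N^{-1/4}.
$$

Boole's identity states that, when all of the $r_l$ are positive, the set on which $|\sum_l r_l/(t-\lambda_l)|\ge s>0$ has Lebesgue measure $2\sum_lr_l/s$; e.g., see [8]. We apply this with $s=\frac14$ to the positive and the negative terms separately. Taking expectations then gives
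$$
\int_{\mathbb R}h(t)dt\le8m^{3/4}N^{-1/4},\qquad h(t)=\mathbb P(\delta+tw\in\mathcal A). \tag{8}
$$

On the other hand, differentiating the translated density gives
$$
|h'(t)|\le\mathbb E\Big|\sum_jw_j\frac{\rho_\sigma'}{\rho_\sigma}(\delta_j)\Big|\le\frac{2\sqrt{\mathcal I}}{\sigma},
$$
since the terms of the sum are independent and have mean zero. Also, $h(0)\ge p$ by (6). Hence, the integral in (8) is at least $p^2\sigma/(2\sqrt{\mathcal I})$. This proves our first result, for which (5) was not needed.

**Theorem 1.** *Under the assumptions of Section III, every $\sigma$-robust observer satisfies*
$$
m^3\ge\Big(\frac{p^2}{16\sqrt{\mathcal I}}\Big)^4\sigma^4N .
$$

**Remark 1.** The normalization (2) matters. If instead $\|b_j\|\le g_1$ and $\|c_j\|\le g_2$, the same proof gives the bound with $\sigma$ replaced by $\sigma/(g_1g_2)$. In [1], the product $g_1g_2$ equals the coupling constant $\mu_1$.

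## V. Implementation with a Cube Root Number of Direct Couplings

We now construct a passive observer which attains the order in Theorem 1. It consists of one well connected network of output cavities and another of port cavities, weakly coupled to each other. Let
$$
\gamma=\frac{\epsilon(1-p)}{540},\qquad \sigma\le\gamma^2,\qquad m=\big\lceil\gamma^{-2}(\sigma^4N)^{1/3}\big\rceil. \tag{9}
$$
Note that $m\le N$. We take $n=N+m$, $R=R_0\otimes I_2$, $b=b_0\otimes\alpha$ and $c_j=\alpha$. Then $\bar x=x\otimes\alpha$, where
$$
x=(R_0+\Delta)^{-1}b_0,\qquad \Delta=\operatorname{diag}(\delta_1,\ldots,\delta_n).
$$

There is an absolute constant $d_0$ such that, for every $l$, there is a symmetric stochastic $l\times l$ matrix $A_l$ with at most $d_0$ non-zero entries in each row for which
$$
K_l=A_l-l^{-1}\mathbf 1\mathbf 1^T\quad\text{satisfies}\quad\|K_l\|\le\tfrac1{32}.
$$
For large $l$, one can use the normalized adjacency matrix of a regular expander graph [14]. For the remaining $l$, one can take $K_l=0$. The $\ell^\infty$ operator norm of $K_l$ is at most $2$. Hence, by the Riesz–Thorin theorem, its $\ell^4$ operator norm is at most $\frac14$.

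Let $\phi_1$ and $\phi_2$ be the normalized indicator vectors of the $N$ outputs and the $m$ ports, and let $U=[\phi_1\ \phi_2]$. Let $\Pi$ be the adjacency matrix of a matching which joins each port to a different output. We define
$$
R_0=\operatorname{diag}\big((1+\omega_1)I-A_N,\ (1+\omega_2)I-A_m\big)+\gamma\Pi,\qquad b_0=\gamma\sqrt m\,\phi_2 . \tag{10}
$$
This observer satisfies (2). The matching and the offsets $\omega_1,\omega_2\in[-\gamma,\gamma]$ will be chosen below.

To analyze it, write $R_0+\Delta=F-UU^T$, where
$$
F=I-\operatorname{diag}(K_N,K_m)+V,\qquad V=\gamma\Pi+\Delta+\operatorname{diag}(\omega_1I,\omega_2I).
$$
On both $\ell^2$ and $\ell^4$, the norm of $V$ is at most $3\gamma\le\frac14$, and so the norm of $F^{-1}$ is at most $2$. Let $X=F^{-1}\phi_1$ and $Y=F^{-1}\phi_2$. Since $FU=U+VU$, we have
$$
\|X-\phi_1\|,\ \|Y-\phi_2\|\le6\gamma,\qquad \sum_jX_j^4\le\frac{16}N,\qquad\sum_jY_j^4\le\frac{16}m. \tag{11}
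$$
Now define the symmetric $2\times2$ matrix $S=I-U^TF^{-1}U$. Then $\det(R_0+\Delta)=\det F\det S$ and $(R_0+\Delta)F^{-1}U=US$. Therefore,
$$
x=\gamma\sqrt m\ \frac{S_{12}X-S_{11}Y}{S_{12}^2-S_{11}S_{22}} . \tag{12}
$$

**Lemma 1.** *The matching and the offsets can be chosen, independently of the values of the errors, so that with $s_0=\gamma\sqrt{m/N}$,*
$$
\mathbb E\,|S_{12}/s_0-1|\le16\gamma,\qquad \mathbb ES_{11}^2\le\frac{32\sigma^2}N,\qquad\mathbb ES_{22}^2\le\frac{32\sigma^2}m .
$$

*Proof.* We first choose the matching. The vector $\tilde X=(F-\gamma\Pi)^{-1}\phi_1$ is supported on the outputs. There it equals $(F_1+\omega_1I)^{-1}\phi_1$, where $F_1=I-K_N+\operatorname{diag}(\delta_1,\ldots,\delta_N)$. In particular, it does not depend on the matching. Let
$$
h_j=\sup_{|\omega_1|\le\gamma}|(\tilde X-\phi_1)_j| .
$$
Expanding in powers of $\omega_1$ and taking absolute values entry by entry, we obtain
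$$
\|h\|\le\|F_1^{-1}\phi_1-\phi_1\|+\sum_{l\ge1}\gamma^l\|F_1^{-l-1}\phi_1\|\le2\sigma+\frac{4\gamma}{1-2\gamma}\le5\gamma .
$$
Match the ports to the $m$ outputs with the smallest values of $\mathbb Eh_j^2$. Then, for any offsets,
$$
\mathbb E\|\Pi(\tilde X-\phi_1)\|^2\le25\gamma^2m/N .
$$
Since $\tilde X^T\phi_2=0$, the resolvent identity gives $S_{12}=\gamma(\Pi\tilde X)^TY$. Also, $\Pi\phi_1=\sqrt{m/N}\,\phi_2$. Hence,
$$
S_{12}/s_0=\phi_2^TY+\sqrt{N/m}\,\big(\Pi(\tilde X-\phi_1)\big)^TY .
$$
The first estimate now follows from (11) and $\|Y\|\le2$.

We next choose the offsets. We have
$$
S_{11}=\phi_1^TV\phi_1+(X-\phi_1)^TV\phi_1 ,
$$
so $|S_{11}-\omega_1|\le\sigma+18\gamma^2\le\gamma$. Similarly, $|S_{22}-\omega_2|\le\gamma$. Thus, the continuous map
$$
(\omega_1,\omega_2)\mapsto(\omega_1-\mathbb ES_{11},\ \omega_2-\mathbb ES_{22})
$$
takes $[-\gamma,\gamma]^2$ into itself. By Brouwer's theorem it has a fixed point, at which $\mathbb ES_{11}=\mathbb ES_{22}=0$.

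Finally, $S_{11}^j-S_{11}=(\delta_j'-\delta_j)X_jX_j^j$. It follows from (7), the Cauchy–Schwarz inequality and (11) that
$$
\mathbb ES_{11}^2\le2\sigma^2\,\mathbb E\sum_jX_j^4\le32\sigma^2/N .
$$
The same argument applies to $S_{22}$. ∎

To verify the conditions of Definition 1, let
$$
\xi_1=S_{12}/s_0-1,\qquad\xi_2=S_{11}/s_0,\qquad\xi_3=S_{11}S_{22}/s_0^2 .
$$
Lemma 1 and (9) give
$$
\mathbb E|\xi_1|\le16\gamma,\qquad\mathbb E|\xi_2|\le\frac{\sqrt{32}\,\sigma}{\gamma\sqrt m}\le6\gamma,\qquad\mathbb E|\xi_3|\le\frac{32\sigma^2N^{1/2}}{\gamma^2m^{3/2}}\le32\gamma .
$$
By Markov's inequality, $|\xi_1|+|\xi_2|+|\xi_3|\le54\gamma/(1-p)=\epsilon/10$ with probability at least $p$. Now (12) can be written as
$$
\frac x{\sqrt N}-\phi_1=\frac{(1+\xi_1)(X-\phi_1)+(\xi_3-\xi_1-\xi_1^2)\phi_1-\xi_2Y}{(1+\xi_1)^2-\xi_3}.
$$
On the above event, the numerator has norm at most $3\epsilon/10$ and the denominator is at least $\frac12$. Hence $\|x-\sqrt N\phi_1\|\le\epsilon\sqrt N$, which gives (4) and (5). Condition (3) follows from passivity. We have arrived at the following result.

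**Theorem 2.** *Under the assumptions of Section III, let $\gamma$, $\sigma$ and $m$ satisfy (9). Then for every $N$, the passive observer defined by (10) and Lemma 1 is $\sigma$-robust. It has $m$ ports and at most $2N$ cavities, each coupled to at most $d_0+1$ other cavities.*

## VI. A Lower Bound for Finite Range Wiring

We now show that no such saving is possible for large $(d,k)$-local observers. We will study regularized responses of the form
$$
\psi=(H-i\eta I)^{-1}s,\qquad\eta>0, \tag{13}
$$
where $s\in\mathbb C^{2n}$ is deterministic. Lemma 3 below shows that $\eta\mathcal E(\psi)$ is small if $\psi$ changes little over a wide range of $\eta$. Lemma 4 shows that a response with small $\eta\mathcal E(\psi)$ can have a substantial mean only if its source has size at least of order $\sigma$. Both rest on the following form of spectral averaging; see also [8], [9].

**Lemma 2.** *Let $H$ and $W\ge0$ be real symmetric matrices, let $P$ be the projection onto the range of $W$, and let $\eta,\kappa>0$. For $\operatorname{Im}z\le0$, define*
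$$
G(z)=(H+zW-i\eta I)^{-1},\qquad T_\kappa=P+i\kappa W^{1/2}G(-i\kappa)W^{1/2}.
$$
*For any complex vector $v=Pv$, the measure $\nu(dt)=\frac\eta\pi\|G(t)W^{1/2}v\|^2dt$ on $\mathbb R$ has mass $\|v\|^2$, and*
$$
\|T_\kappa v\|^2\le\operatorname{Re}v^\dagger T_\kappa v=\int\frac{t^2}{t^2+\kappa^2}\,\nu(dt). \tag{14}
$$
*Furthermore, $\|T_\kappa\|\le1$ and $\|W^{1/2}G(-i\kappa)W^{1/2}\|\le1/\kappa$.*

*Proof.* Let $u=G(z)W^{1/2}v$ and $F(z)=v^\dagger W^{1/2}u$. Then
$$
\operatorname{Im}F(z)=\eta\|u\|^2-\operatorname{Im}z\,\|W^{1/2}u\|^2. \tag{15}
$$
The rational function $F$ has no poles in the closed lower half plane. Taking a Schur complement shows that $F(z)=\|v\|^2/z+O(|z|^{-2})$. Hence, the Poisson formula gives
$$
\kappa\operatorname{Im}F(-i\kappa)=\int\frac{\kappa^2}{t^2+\kappa^2}\,\nu(dt).
$$
Letting $\kappa\to\infty$ gives the mass of $\nu$, and the equality in (14) follows.

At $z=-i\kappa$, equation (15) gives $\kappa\|W^{1/2}u\|^2\le\operatorname{Im}F\le\|v\|\|W^{1/2}u\|$. This proves the last bound. It also gives
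$$
\|T_\kappa v\|^2=\|v\|^2-2\kappa\operatorname{Im}F+\kappa^2\|W^{1/2}u\|^2\le\|v\|^2-\kappa\operatorname{Im}F,
$$
which proves the remaining statements. ∎

**Lemma 3.** *Let $\beta=4\pi\sigma\sup\rho$ and $0<\eta\le\tilde\eta\le\beta$. Let $\psi$ and $\tilde\psi$ be of the form (13), with data $(\eta,s)$ and $(\tilde\eta,\tilde s)$, and suppose that both have $L^2$ norm at most one. Then*
$$
\eta\,\mathcal E(\psi)\le2\beta\|\psi-\tilde\psi\|_{L^2}+\beta\sqrt{\eta/\tilde\eta}.
$$

*Proof.* Write $G=(H-i\eta I)^{-1}$ and $V_j=(\delta_j'-\delta_j)P_j$. Suppose that $v$ does not depend on $\delta_j'$. The mass formula of Lemma 2, with $W=P_j$, together with $|\delta_j'-\delta_j|\le2\sigma$, gives
$$
\int\|G^jV_jv\|^2\rho_\sigma(\delta_j')\,d\delta_j'\le\frac\beta\eta\|P_jv\|^2. \tag{16}
$$
Since $\psi^j-\psi=-G^jV_j\psi$, it follows that
$$
2\mathcal E(\psi)=\sum_j\mathbb E\|\psi^j-\psi\|^2\le\beta/\eta. \tag{17}
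$$

For $j\ne l$, multiplication by $H^{jl}-i\eta I$ verifies that
$$
\psi^{jl}-\psi^j-\psi^l+\psi=-G^{jl}\big[V_l(\psi^j-\psi)+V_j(\psi^l-\psi)\big].
$$
The mean square of the left side is $4\|D_jD_l\psi\|_{L^2}^2$. The vector $\psi^j-\psi$ does not depend on $\delta_l'$, so (16) applies to the first term on the right. In the same way, it applies to the second. Summing and using (17), we obtain
$$
\sum_{j\ne l}\|D_jD_l\psi\|_{L^2}^2\le\frac\beta\eta\sum_j\mathbb E\|\psi^j-\psi\|^2\le\Big(\frac\beta\eta\Big)^2 .
$$
Therefore, with $D=\sum_jD_j$,
$$
\|D\psi\|_{L^2}^2=\mathcal E(\psi)+\sum_{j\ne l}\|D_jD_l\psi\|_{L^2}^2\le(2\beta/\eta)^2 .
$$
Finally,
$$
\mathcal E(\psi)=\langle D\psi,\psi-\tilde\psi\rangle_{L^2}+\langle D\psi,\tilde\psi\rangle_{L^2}\le\frac{2\beta}\eta\|\psi-\tilde\psi\|_{L^2}+\sqrt{\mathcal E(\psi)\mathcal E(\tilde\psi)} .
$$
Applying (17) to both responses gives the result. ∎

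Locality enters in the next lemma. Let $Z=3^dk$. We identify a function $f$ on $\mathbb Z^d$ with the diagonal matrix which multiplies each mode by the value of $f$ at its site. If $f$ changes by at most $1/r$ between sites at distance one, then (2) and the Schur test give $\|[H,f]\|\le Z/r$.

**Lemma 4.** *There is a constant $C_0$, depending only on $\rho$, with the following property. For every $\theta>0$, there is a constant $C_1=C_1(\theta,\sigma,\rho,d,k)$ such that*
$$
\|\mathbb E\psi\|\le\theta+C_1\sqrt{\eta\,\mathcal E(\psi)}+C_0\sqrt{\|s\|/\sigma}
$$
*for every $(d,k)$-local observer and every response (13) with $\|\psi\|_{L^2}\le1$.*

*Proof.* Let $r\ge2$ be an integer and let $\kappa\in(0,1]$. Both will be chosen at the end of the proof.

Partition $\mathbb Z^d$ into cubes of side $r^2$. For each cube $Q$, let $P_Q$ be the projection onto its modes. Let $f_Q$ be zero outside $Q$ and equal to
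$$
\min\{1,(\operatorname{dist}(\cdot,\mathbb Z^d\setminus Q)-1)/r\}
$$
on $Q$. Under a uniformly random translation of the partition, a given site has $f_Q<1$ in its own cube with probability at most $2d/r$. Hence, we can fix a partition for which
$$
\sum_Q\|(P_Q-f_Q)\psi\|_{L^2}^2\le2d/r. \tag{18}
$$

We will perturb the errors in a cube in a direction which keeps them inside $(-\sigma,\sigma)$. Define
$$
w(t)=\frac{\sigma^2-t^2}{2\sigma},\qquad w_j=w(\delta_j).
$$
On $(-\sigma,\sigma)$, we have $0<w(t)\le\sigma-|t|$, $|w'|\le1$ and $|ww''|\le\frac12$. The number $A=\sigma(\mathbb Ew_j^{-2})^{1/2}$ is finite and depends only on $\rho$.

Fix a cube and write $P=P_Q$, $f=f_Q$. We use the notation of Lemma 2 with $W=\sum_{j\in Q}w_jP_j$ and $v=W^{1/2}\psi$, and we put $\psi(z)=G(z)s$. The resolvent identity gives
$$
\psi(z)-\psi=-zG(z)W^{1/2}v,\qquad W^{1/2}\psi(-i\kappa)=T_\kappa v. \tag{19}
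$$

*Step 1: A small imaginary perturbation changes the mean very little.* The vector $\psi(z)$ depends on $z$ and on the errors in $Q$ only through the quantities $\delta_j+zw_j$, and this dependence is holomorphic. Hence, for $z$ on the segment from $0$ to $-i\kappa$,
$$
\partial_z\psi(z)=\sum_{j\in Q}g(\delta_j)\,\partial_{\delta_j}\psi(z),\qquad g=\frac w{1+zw'} .
$$
Here $|1+zw'|\ge1$, so $|g|\le w$ and $|g'|\le2$. Integration by parts, which produces no boundary terms, gives
$$
\|\partial_z\mathbb EP\psi(z)\|\le\mathbb E\Big[\|P\psi(z)\|\sum_{j\in Q}\Big(2+w_j\frac{|\rho_\sigma'|}{\rho_\sigma}(\delta_j)\Big)\Big].
$$
By (19) and Lemma 2, $\|W^{1/2}\psi(z)\|\le\|v\|$ on this segment. Thus,
$$
\|P\psi(z)\|^2\le\|P\psi\|^2\sum_{j\in Q}\sigma/w_j .
$$
The cube contains at most $kr^{2d}$ modes, and both $\mathcal I$ and $\mathbb Ew_j^{-1}$ are finite. Using independence and the boundedness of $w$, we see that
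$$
\mathbb E\Big[\Big(\sum_{j\in Q}\frac\sigma{w_j}\Big)\Big(\sum_{j\in Q}\Big(2+w_j\frac{|\rho_\sigma'|}{\rho_\sigma}(\delta_j)\Big)\Big)^2\Big]\le\Lambda^2
$$
for a finite $\Lambda=\Lambda(r,\rho,d,k)$. The Cauchy–Schwarz inequality now gives
$$
\|\mathbb EP\psi\|\le\kappa\Lambda\|P\psi\|_{L^2}+\|\mathbb EP\psi(-i\kappa)\|. \tag{20}
$$

*Step 2: Errors very close to $\pm\sigma$ can be discarded.* Let $\Omega$ be the event that $w_j\ge\sigma/r$ for all $j\in Q$. Its complement has probability at most
$$
q_r=kr^{2d}\,\mathbb P(w_1<\sigma/r).
$$
Since $\rho$ vanishes to infinite order at $\pm1$, we have $q_r\to0$ as $r\to\infty$. For any event $\mathcal F$ and random vector $u$, the Cauchy–Schwarz inequality applied to each mode gives
$$
\|\mathbb E\mathbf 1_{\mathcal F}Pu\|^2\le\frac A\sigma\,\mathbb P(\mathcal F)^{1/2}\,\mathbb E\mathbf 1_{\mathcal F}\|W^{1/2}u\|^2 .
$$
We apply this to $\Omega$ and to its complement. Since $\|T_\kappa v\|^2\le\|v\|^2\le\sigma\|P\psi\|^2$, it follows that
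$$
\|\mathbb EP\psi(-i\kappa)\|\le A^{1/2}q_r^{1/4}\|P\psi\|_{L^2}+\Big(\frac A\sigma\,\mathbb E\mathbf 1_\Omega\|T_\kappa v\|^2\Big)^{1/2}. \tag{21}
$$

To estimate the last term, note that
$$
\frac{t^2}{t^2+\kappa^2}\le\frac{t^2}{\kappa^2}\mathbf 1_{\{|t|\le1/2\}}+\frac{2t^2}{t^2+1/4}.
$$
Together with (14) and (19), this gives
$$
\|T_\kappa v\|^2\le\frac\eta{\pi\kappa^2}\int_{-1/2}^{1/2}\|\psi(t)-\psi\|^2dt+2\|v\|\,\|T_{1/2}v\|. \tag{22}
$$

*Step 3: The first term in (22).* For real $t$ with $|t|\le\frac12$, the vector $\psi(t)$ is $\psi$ evaluated at the errors $\delta_j+tw(\delta_j)$, $j\in Q$. Each of these coordinate maps has derivative at least $\frac12$. On $\Omega$, its value is at distance at least $\sigma/(2r)$ from $\pm\sigma$. Hence, the image of the probability measure restricted to $\Omega$ is at most $\Gamma$ times the original measure, where
$$
\Gamma=\Big(2\sup\rho\Big/\min_{|t|\le1-1/(2r)}\rho(t)\Big)^{kr^{2d}} .
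$$
The vector $\mathbb E_Q\psi$ is not changed by these maps. Comparing both $\psi(t)$ and $\psi$ with it and using (7), we obtain
$$
\mathbb E\mathbf 1_\Omega\|\psi(t)-\psi\|^2\le4\Gamma\sum_{j\in Q}\|D_j\psi\|_{L^2}^2. \tag{23}
$$

*Step 4: The second term in (22).* Since $f$ vanishes on the outer layer of $Q$, we have $[H,f]=P[H,f]P$. Thus, the vector $e=[H,f]\psi+fs$ lies in the range of $P$. Also,
$$
\big(H-\tfrac i2W-i\eta I\big)f\psi=e-\tfrac i2Wf\psi .
$$
Multiplying by $W^{1/2}G(-i/2)$ gives $T_{1/2}fv=W^{1/2}G(-i/2)e$. By Lemma 2, this vector has norm at most $2\|W^{-1/2}e\|$, where the inverse is taken on the range of $P$. Therefore, on $\Omega$,
$$
\|T_{1/2}v\|\le\sqrt\sigma\,\|(P-f)\psi\|+\frac{2Z}{\sqrt{\sigma r}}\|P\psi\|+2\|W^{-1/2}Ps\| .
$$
Because $s$ is deterministic, $\mathbb E\|W^{-1/2}Ps\|^2\le A\|Ps\|^2/\sigma$. We now sum over the cubes, using (18) and $\sum_Q\mathbb E\|v\|^2\le\sigma$. This gives
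$$
\frac1\sigma\sum_Q\mathbb E\mathbf 1_\Omega\|v\|\,\|T_{1/2}v\|\le\sqrt{\frac{2d}r}+\frac{2Z}{\sigma\sqrt r}+\frac{2\sqrt A\,\|s\|}\sigma. \tag{24}
$$

Finally, $\|\mathbb E\psi\|^2=\sum_Q\|\mathbb EP_Q\psi\|^2$. Combining (20)–(24) by Minkowski's inequality, we obtain
$$
\begin{aligned}
\|\mathbb E\psi\|\le{}&\kappa\Lambda+A^{1/2}q_r^{1/4}+\Big(2A\sqrt{\frac{2d}r}+\frac{4AZ}{\sigma\sqrt r}\Big)^{1/2}\\
&+\Big(\frac{4A\Gamma}{\pi\sigma\kappa^2}\,\eta\,\mathcal E(\psi)\Big)^{1/2}+2A^{3/4}\sqrt{\|s\|/\sigma}.
\end{aligned}
$$
Choose $r$ so that the second and third terms have sum at most $\theta/2$, and then choose $\kappa$ so that $\kappa\Lambda\le\theta/2$. The lemma follows with $C_0=2A^{3/4}$. ∎

We now apply these lemmas to a $\sigma$-robust $(d,k)$-local observer. Since we seek a bound $m\ge c\sigma^2N$ with $c\le1$, we may suppose that $m\le N$. Define
$$
s=\frac b{\sqrt{4MN}},\qquad\psi_\eta=(H-i\eta I)^{-1}s,\qquad\chi_\eta=-i\eta(H-i\eta I)^{-1}\phi .
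$$
Then $\|s\|\le1$. Also, the spectral theorem gives
$$
\|\chi_\eta\|^2=\operatorname{Re}\phi^T\chi_\eta\le1. \tag{25}
$$
Let $\theta\in(0,1)$, and let $C_1$ be as in Lemma 4. Choose an integer $L\ge2$ with $4\beta C_1^2/\sqrt L\le\theta^2$, and put
$$
\eta_l=\theta^2\sigma L^{-l},\qquad l=0,\ldots,L .
$$
These numbers are less than $\beta$, and they do not depend on $N$ or on the observer. In what follows, $\eta$ is one of them, and the constants in the $O(\cdot)$ terms are also independent of $N$ and of the observer.

We first show that scalar quantities formed from $\psi_\eta$ have small variance. Choose $\mu>0$ with $Z(e^\mu-1)\le\eta/2$. Conjugating $H$ by $\exp(\mu\operatorname{dist}(\cdot,j))$ changes it by at most $\eta/2$ in norm. This gives the Combes–Thomas bound for $G=(H-i\eta I)^{-1}$:
$$
\|P_jGP_{j'}\|\le\frac2\eta e^{-\mu\operatorname{dist}(j,j')}.
$$
Summing over $j'$ and using (2), we find that $\|P_j\psi_\eta\|=O(N^{-1/2})$, uniformly in $j$ and $\delta$. If $e$ is a deterministic real vector with $\|e\|\le1$, then
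$$
|e^T(\psi_\eta^j-\psi_\eta)|\le2\sigma\|P_jG^je\|\,\|P_j\psi_\eta\|,\qquad\sum_j\mathbb E\|P_jG^je\|^2=\mathbb E\|Ge\|^2\le\eta^{-2}.
$$
Hence, by (7),
$$
\operatorname{Var}(e^T\psi_\eta)=O(N^{-1}). \tag{26}
$$
In particular, $\|\psi_\eta\|^2=\eta^{-1}\operatorname{Im}s^T\psi_\eta$ has variance $O(N^{-1})$. However, (5) shows that with probability at least $p$,
$$
\|\psi_\eta\|^2\le\frac{\|\bar x\|^2}{4MN}\le\frac14 .
$$
It follows that $\|\psi_{\eta_l}\|_{L^2}\le1$ for every $l$, once $N$ is sufficiently large.

We next select one value of $\eta$. For real $\lambda$ and $\eta<\tilde\eta$, the inequality $(\tilde\eta-\eta)^2\le\tilde\eta^2-\eta^2$ gives
$$
\Big|\frac1{\lambda-i\eta}-\frac1{\lambda-i\tilde\eta}\Big|^2\le\frac1{\lambda^2+\eta^2}-\frac1{\lambda^2+\tilde\eta^2},
$$
$$
\Big|\frac\eta{\lambda-i\eta}-\frac{\tilde\eta}{\lambda-i\tilde\eta}\Big|^2\le\frac{\tilde\eta^2}{\lambda^2+\tilde\eta^2}-\frac{\eta^2}{\lambda^2+\eta^2}.
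$$
The right sides telescope. Therefore, by the spectral theorem,
$$
\sum_{l=1}^L\Big(\|\psi_{\eta_l}-\psi_{\eta_{l-1}}\|_{L^2}^2+\|\chi_{\eta_l}-\chi_{\eta_{l-1}}\|_{L^2}^2\Big)\le2 .
$$
Fix $\eta=\eta_l$ for which the corresponding term is at most $2/L$. By Lemma 3, both $\eta\mathcal E(\psi_\eta)$ and $\eta\mathcal E(\chi_\eta)$ are at most $4\beta/\sqrt L$. The source of $\chi_\eta$ has norm $\eta\le\theta^2\sigma$. Hence, Lemma 4 and (25) give
$$
\|\mathbb E\psi_\eta\|\le2\theta+C_0\Big(\frac m{4M\sigma^2N}\Big)^{1/4},\qquad\|\chi_\eta\|_{L^2}^2\le\|\mathbb E\chi_\eta\|\le(2+C_0)\theta. \tag{27}
$$

It remains to return to the actual equilibrium. Since $H\bar x=b$ and $H$ is symmetric,
$$
\phi^T\bar x=\sqrt{4MN}\,\phi^T\psi_\eta+\chi_\eta^T\bar x .
$$
By (5) and (6), we therefore have $2|\phi^T\psi_\eta|+\|\chi_\eta\|\ge1/(2\sqrt M)$ with probability at least $p$. Taking expectations and using (26) and (27), we obtain
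$$
\frac p{2\sqrt M}\le2C_0\Big(\frac m{4M\sigma^2N}\Big)^{1/4}+4\theta+\sqrt{(2+C_0)\theta}+O(N^{-1/2}).
$$
If $\theta$ is chosen sufficiently small and $N$ is then sufficiently large, the last three terms have sum at most $p/(4\sqrt M)$. Solving for $m$ proves the following theorem.

**Theorem 3.** *Under the assumptions of Section III, there is a constant $c>0$, depending only on $\rho$, $p$ and $M$, with the following property. For all $\sigma\in(0,1]$ and $d,k\ge1$, there is an $N_0=N_0(\sigma,d,k,\rho,p,M)$ such that every $\sigma$-robust $(d,k)$-local observer with $N\ge N_0$ outputs satisfies*
$$
m\ge c\,\sigma^2N .
$$

**Remark 2.** For the chain of [1], the matrix $H$ preserves the span of the output quadratures, and this span contains $b$. Thus $\|\bar x\|^2=\sum_jy_j^2$, and (4) implies (5). Since $p$ is arbitrary, the probability that this chain satisfies (4) tends to zero as $N\to\infty$, for any fixed $\sigma\in(0,1]$ and any choice of the $\mu_j\in(0,1]$.

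## VII. Implementation in the Plane

Finally, we construct a passive $(2,2)$-local observer which attains the order in Theorem 3. It is made of identical triangular cells with one port each. The averaging weights in a cell are those of the Pólya urn flow, which is familiar from resistance estimates on the square lattice; e.g., see [15].

Suppose that $\sigma\le\epsilon/96$, and let $L=\lfloor\epsilon/(96\sigma)\rfloor$. The sites of a cell are the points $(t,j)$ with $1\le j\le t\le2L$. Let
$$
a_t=\max\{1,\sqrt{L/t}\},\qquad\text{so that}\qquad L\le ta_t^2\le2L .
$$
For a real vector $x$ indexed by these sites, write $g_{t,j}=x_{t,j}/a_t$. Define a square matrix $B$ by $(Bx)_{1,1}=g_{1,1}$ and
$$
(Bx)_{t,j}=a_t\Big(g_{t,j}-\frac{j-1}{t-1}\,g_{t-1,j-1}-\frac{t-j}{t-1}\,g_{t-1,j}\Big)\quad\text{for }t\ge2 .
$$
Terms with zero weight are omitted. Since $a_t$ is non-increasing, all entries of $B$ have modulus at most one.

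The two averaging weights have sum one, and each site in layer $t-1$ receives total weight $t/(t-1)$. By Jensen's inequality, the root mean square $\bar g_t$ of $g$ on layer $t$ therefore satisfies
$$
\bar g_t\le\bar g_{t-1}+L^{-1/2}\|(Bx)_{t,\cdot}\| .
$$
The Cauchy–Schwarz inequality then gives $\bar g_t^2\le3\|Bx\|^2$. Hence,
$$
\|x\|^2=\sum_{t=1}^{2L}ta_t^2\bar g_t^2\le12L^2\|Bx\|^2 ,
$$
and so $\|B^{-1}\|\le4L$.

Place two cavities at each site. With the notation of Section V, let
$$
R_0=\begin{bmatrix}0&B^T\\B&0\end{bmatrix},\qquad b_0=\begin{bmatrix}0\\e_{1,1}\end{bmatrix},
$$
where $e_{1,1}$ is the unit vector at the site $(1,1)$. The vector $a$ with entries $a_{t,j}=a_t$ satisfies $Ba=e_{1,1}$, so the equilibrium in the absence of errors is $x^0=(a^T,0)^T$. The first cavity at each site with $t\ge L$ therefore has nominal gain one. There are $N_1=\frac32L(L+1)$ such cavities, and
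$$
\|x^0\|^2=\tfrac12(5L^2+L)\le\tfrac53N_1 .
$$
Since $\|R_0^{-1}\|\le4L$, every choice of errors with $|\delta_j|\le\sigma$ gives
$$
\|(R_0+\Delta)^{-1}b_0-x^0\|\le8L\sigma\|x^0\|\le\frac\epsilon{12}\|x^0\|. \tag{28}
$$

For $N\ge N_1$, take $\lceil N/N_1\rceil$ disjoint cells, and designate $N$ of the cavities with nominal gain one as outputs. The total nominal value of $\|\bar x\|^2$ is at most $10N/3$. Thus, (28) implies (4) and (5), while (3) follows from passivity. The number of ports is at most
$$
2N/L^2\le2(192/\epsilon)^2\sigma^2N .
$$

**Remark 3.** This observer tolerates every error vector with $|\delta_j|\le\sigma$. Any observer with that property has $m\ge\sigma^2N/16$, whatever its wiring. Indeed, the use of Boole's identity in Section IV, applied on the line $\delta_1=\cdots=\delta_n=t$, gives $2\sigma\le8\sqrt{m/N}$.

**Remark 4.** The threshold $N_0$ obtained from the proof of Theorem 3 is extremely large, and we have not determined the optimal number of ports for local observers below it. The offsets in Theorem 2 depend on the distribution of the errors, and that theorem treats detuning errors only. Optical loss, propagation delay and recalibration after the errors have been measured are outside the model.

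Combining the planar construction with Theorems 1–3 gives the main result.

**Theorem 4.** *Consider the static plant, the closed linear observers satisfying (2), and the independent detuning errors of Section III. Let $m_*(N,\sigma)$ be the least number of ports of a $\sigma$-robust observer with $N$ outputs, and let $m_{d,k}(N,\sigma)$ be the least number among $(d,k)$-local observers. There are positive constants $c$, $C$ and $\sigma_0$, depending only on $\rho$, $\epsilon$, $p$ and $M$, such that the following statements hold for $0<\sigma\le\sigma_0$.*

*(i) For every $N\ge1$,*
$$
c\big(1+(\sigma^4N)^{1/3}\big)\le m_*(N,\sigma)\le C\big(1+(\sigma^4N)^{1/3}\big).
$$

*(ii) For all $d,k\ge2$ and all $N$ above a threshold depending on $\sigma$, $d$, $k$, $\rho$, $\epsilon$, $p$ and $M$,*
$$
c\,\sigma^2N\le m_{d,k}(N,\sigma)\le C\,\sigma^2N .
$$

*Both upper bounds are attained by passive observers of bounded degree.*
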